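# The Optimal Global Time of Asynchronous Federated Reinforcement Learning: Algorithm Design and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that $N$ agents explore copies of an unknown Markov decision process (MDP), and that agent $i$ needs time $t_i$ per episode. We determine, up to logarithmic factors, the least wall-clock time in which they can find an $\epsilon$-optimal policy. For tabular MDPs with $S$ states per step, $A$ actions, horizon $H$ and returns in $[0,1]$, this time is
$$H\cdot\mathcal T\Big(\frac{SA}{\epsilon}\Big)+\mathcal T\Big(\frac{SAH}{\epsilon^2}\Big),$$
where $\mathcal T(n)$ is the time the agents need to finish $n$ episodes together. The formula holds for all speeds and all $\epsilon\le1/64$, and the lower bound covers all algorithms.

It follows that the harmonic-mean speedup of asynchronous learning is optimal for up to $SA/\epsilon^2$ agents, and that this range is sharp. Beyond it, fast and slow agents complement each other: two groups can be about $H$ times faster together than either is alone. Our algorithm also attains the minimax sample complexity in $\lceil H\log A\rceil+1$ batches, with no lower-order term and without using the reward to collect data.

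## 1 Introduction

Federated reinforcement learning (FedRL) shortens training by spreading data collection over many agents. When the agents run at different speeds, sample complexity alone does not determine how long training takes.

Lan et al. (2025) therefore studied *global time*. Their asynchronous policy gradient method, AFedPG, comes with a bound of the form
$$\text{global time}\ \approx\ \bar t\times\text{sample complexity},\qquad \bar t:=\Big(\sum_{i=1}^N\frac1{t_i}\Big)^{-1}.$$
We call this the *harmonic-mean law*. It says that an episode is equally useful whichever agent produces it, however far that agent's policy lags. The law must eventually fail, since $\bar t$ can be much smaller than the duration of one episode.

Existing results do not say where it fails or what replaces it. Tyurin et al. (2026) improve the time needed to reach a stationary point. Their lower bound treats the policy gradient as a black box, and they leave open a bound for methods that use the structure of the return. For global optimality, Naskar et al. (2026) show that the usual assumptions behind such analyses already place every policy of the class within the approximation error. We study tabular MDPs, where optimality needs no such assumptions but the agents have to explore.

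**Challenges:** There are two obstacles. First, optimistic algorithms send all simultaneous agents toward the same uncertain region, and they may change their policy $SAH$ times. Second, exploration objectives depend on the data used to estimate the model. Uniform concentration handles this dependence at the price of an extra factor $S$. That price is usually called a lower-order term, but here it falls on the sequential part of the computation and can dominate the time. This leads to the question:

*Given arbitrary agent speeds, how quickly can any asynchronous algorithm find a near-optimal policy?*

We answer it with an algorithm, AFedEX, and a matching lower bound. Table 1 gives the comparison.

**Table 1.** Finding an $\epsilon$-optimal policy in a tabular MDP with returns in $[0,1]$. Logarithmic factors are omitted.

| Method | Episodes | Policy deployments | Global time |
|---|---|---|---|
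| Zhang et al. (2024) | $SAH/\epsilon^2$ | $SAH$ | – |
| Li et al. (2024b) | $SAH/\epsilon^2+\mathrm{poly}(S,A,H)/\epsilon$ | $H$ | – |
| **AFedEX** | $SAH/\epsilon^2$ | $H$ | $H\mathcal T(SA/\epsilon)+\mathcal T(SAH/\epsilon^2)$, **optimal** |

### 1.1 Summary of Contributions

1. **Minimax global time:** Theorems 5.1 and 5.2 match, up to logarithms, in $S$, $A$, $H$, $\epsilon$ and all of $t_1,\dots,t_N$. The algorithm does not know the speeds.
2. **Parallel exploration:** A multiplicative policy update explores the MDP in $\lceil H\log A\rceil$ rounds of $\widetilde O(SA/\epsilon)$ episodes. Bonuses calibrated on validation data remove the extra factor $S$.
3. **Range of the harmonic-mean law:** The law holds for all speeds when $N\le SA/\epsilon^2$. With equal speeds, linear speedup ends at that point.
4. **Complementary agents:** Exploration benefits from a few fast agents, while estimation can use many slow ones. Combining them can gain a factor of order $H$, up to logarithms.

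**Notation:** The letters $c,C$ denote positive absolute constants, and $\log$ is the natural logarithm. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(SAHN/(\epsilon\delta))$, where $\delta$ controls the failure probability. For a distribution $p$, we write $pV$ for the mean of $V$ under $p$.

## 2 Related Work

**Asynchronous optimization:** Tyurin and Richtárik (2023) determine the optimal time of parallel stochastic optimization with fixed computation times. We use their way of collecting a batch, which accepts the first results to arrive and discards outdated ones. Lan et al. (2025) and Tyurin et al. (2026) consider parameterized policies in discounted MDPs. Their settings and ours are not nested.

**Tabular exploration:** The minimax sample complexity is $\widetilde\Theta(SAH/\epsilon^2)$ in our normalization. Domingues et al. (2021) prove the lower bound, and Zhang et al. (2024) attain it over the full range of $\epsilon$ with a sequential algorithm. About $H$ deployments are necessary when the sample size is polynomial (Huang et al., 2022; Zhang et al., 2022).

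Li et al. (2024b) attain the minimax rate with $O(H)$ deployments and without using rewards during exploration, provided that $\epsilon$ is sufficiently small. Ridel and Cohen (2026) relax the restriction on $\epsilon$. Our split into exploration and pessimistic planning follows this line of work.

**FedRL with exploration:** Zheng et al. (2024) and Labbi et al. (2025) obtain regret speedups with infrequent communication. They do not characterize time under heterogeneous speeds.

**Techniques:** Our proof builds on several earlier ideas.

- The policy update is the expectation-maximization update of Dayan and Hinton (1997). Its analysis adapts the geometric-mean argument of Cohen et al. (2019) for the John ellipsoid.
- The exploration objective is related to those of Li et al. (2024b) and Amortila et al. (2024).
- The union bound over doubling schedules comes from Zhang et al. (2024).
- Reusing a validation set that releases few bits comes from Blum and Hardt (2015) and Dwork et al. (2015).
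- Sample splitting and variance-aware pessimism follow Li et al. (2024a).

The new estimation step joins the third and fourth ideas. Validation finds the state-action pairs at which the model is overfitted, and the union bound limits the total bonus needed to repair them.

## 3 Problem Setup

**Markov decision process:** There are disjoint layers $\mathcal S_1,\dots,\mathcal S_H$ of $S$ states each, and $A\ge2$ actions. There are thus $M:=SAH$ pairs $x=(s,a)$. An episode starts in $\mathcal S_1$ with law $\rho$. Pair $x$ pays $r(x)\in[0,1/H]$ and leads to the next layer with law $P_x$. After layer $H$ comes a terminal state, where all value functions are zero. The reward is known, while $\rho$ and $P$ are unknown.

For a policy $\pi$, let $V^\pi$ be its value function, $J(\pi)=\rho V^\pi$ its return, and $d^\pi(x)$ its probability of visiting $x$. A star marks optimal quantities. We write $\mathrm{Var}_x(V)$ for the variance of $V$ under $P_x$. For rewards in $[0,1]$, replace $\epsilon$ by $\epsilon/H$ throughout.

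**Asynchronous agents:** The server may give an idle agent $i$ any randomized, history-dependent policy. The agent runs one independent episode and reports it after time $t_i>0$. There is no communication during an episode. The server may use all reports received so far, and it may leave agents idle. Only the time spent on episodes is counted.

## 4 Proposed Asynchronous Federated Exploration

**Definition 4.1 (Collection time).** For $n>0$, let
$$\mathcal T(n):=\min\Big\{t:\ \sum_{i=1}^N\lfloor t/t_i\rfloor\ge n\Big\}.$$

**Definition 4.2 (Adjusted mean).** Given $2n$ sampled states and a function $V$, let $F_\beta(V)$ be the sample mean of $V$ plus $\beta$ times its unbiased sample variance.

AFedEX runs $K=\lceil H\log A\rceil$ small exploration rounds and then one large estimation round. Appendix B.1 specifies its other parameters, which satisfy $b=\widetilde O(SA/\epsilon)$, $L=\widetilde O(1)$, $\beta=\epsilon/48$ and $\Lambda=\widetilde O(1/\epsilon)$.

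**Algorithm 1 (AFedEX: Server).** Let $\pi_1$ be uniform, and set $w(x)=1$ for all $x$.

For $k=1,\dots,K$, perform Steps 1–4.

1. Collect $20b$ episodes of $\pi_k$. The first $b$ are *counting episodes*. For the other $19b$, append the next states observed at each $x$ alternately to a *training list* and a *validation list* for $x$.
2. Let $c_k(x)$ be the number of visits to $x$ in all counting episodes so far. Set $n_k(x)=0$ if $c_k(x)<L$. Otherwise let $n_k(x)$ be the largest power of two that is at most $c_k(x)$.
3. For $h=H,\dots,1$, process each pair $x$ of layer $h$, writing $n=n_k(x)$.
   - If $n=0$, set $Q_k(x)=1$.
   - Otherwise compute $\hat F=F_{3/16}(V_k)$ on the first $2n$ training samples of $x$, and $\check F=F_{1/16}(V_k)$ on its first $2n$ validation samples. While $\hat F+w(x)/n<\check F$, double $w(x)$. Then set
   $$Q_k(x)=\min\Big\{1,\ \hat F+\frac{w(x)+L+1}{n}\Big\}.\tag{1}$$

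   Finish the layer by setting $V_k(s)=\sum_a\pi_k(a|s)Q_k(s,a)$.
4. Update the policy:
$$\pi_{k+1}(a|s)=\pi_k(a|s)\,\frac{Q_k(s,a)}{V_k(s)}.\tag{2}$$

After round $K$, put $n(x)=n_K(x)$ and perform Steps 5–6.

5. Collect $10\Lambda Kb$ new episodes. Each follows $\pi_k$ for an independent uniform $k\in\{1,\dots,K\}$.
6. For $h=H,\dots,1$, set $\underline Q(x)=0$ if $n(x)=0$. Otherwise use the first $2\Lambda n(x)$ new samples at $x$ to set
$$\underline Q(x)=\mathrm{clip}_{[0,1]}\Big(r(x)+F_{-\beta}(\underline V)-\frac1{2n(x)}\Big).$$
Let $\underline V(s)=\max_a\underline Q(s,a)$. Output a policy $\hat\pi$ that is greedy for $\underline Q$.

If a list is ever too short, the server stops and outputs an arbitrary policy.

**Algorithm 2 (AFedEX: Agent $i$).** Repeatedly fetch the current policy, run one episode, and report it. The server discards reports that belong to a finished round.

**Multiplicative update:** The value $Q_k(x)$ measures how much uncertainty lies ahead of $x$. Rule (2) keeps the agents spread over all uncertain actions, and it removes probability geometrically from actions that have become less uncertain than average.

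**Validated bonuses:** The function $V_k$ depends on the training samples through earlier policies, so $\hat F$ can be overfitted. The weight $w(x)$ grows only where validation detects an underestimate. A single weight may be large, but we prove that $\sum_xw(x)=\widetilde O(M)$.

The server needs only counts and sums of $V$ and $V^2$. The samples can therefore stay with the agents if they answer these queries layer by layer, as in Labbi et al. (2025).

## 5 Time Complexity Analysis

**Global criterion:** Let $T^\star$ be the infimum of the deadlines by which some algorithm, on every MDP of the given size, outputs $\hat\pi$ with $J^\star-J(\hat\pi)\le\epsilon$ with probability at least $0.9$. The algorithm may know the speeds.

**Theorem 5.1 (Upper bound).** *Let $\epsilon,\delta\in(0,1/5)$ and $\iota=\log(SAH/(\epsilon\delta))$. With probability at least $1-5\delta$, AFedEX outputs an $\epsilon$-optimal policy. It uses $O(\iota^4SAH/\epsilon^2)$ episodes in $\lceil H\log A\rceil+1$ rounds. For all speeds, its global time is at most*
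$$C\iota^4\Big[H\,\mathcal T\Big(\frac{SA}{\epsilon}\Big)+\mathcal T\Big(\frac{SAH}{\epsilon^2}\Big)\Big].$$

**Theorem 5.2 (Lower bound).** *Let $S\ge3$, $A\ge2$, $H\ge4$ and $\epsilon\le1/64$. For all speeds,*
$$T^\star\ge c\Big[\frac{H}{\log S\,\log(2N)}\,\mathcal T\Big(\frac{SA}{\epsilon}\Big)+\mathcal T\Big(\frac{SAH}{\epsilon^2}\Big)\Big].$$

**Corollary 5.3.** *Under the conditions of Theorem 5.2:*

1. *If $N\le SA/\epsilon^2$, then $T^\star=\widetilde\Theta(\bar t\,SAH/\epsilon^2)$ for all speeds.*
2. *If all $t_i=t$, then $T^\star=\widetilde\Theta\big(tH+t\,SAH/(N\epsilon^2)\big)$.*
3. *Let $H\ge64$ and $\epsilon=1/H$. Take $SAH$ agents with $t_i=1$ and $SAH^3$ agents with $t_i=H$. Either group alone has $T^\star=\widetilde\Theta(H^2)$. Together they have $T^\star=\widetilde\Theta(H)$.*

**Comparison to the synchronous setting:** Waiting for every agent after each episode amounts to taking $t=t_{\max}:=\max_it_i$ in part 2. For $N\le SA/\epsilon^2$, asynchrony therefore replaces $t_{\max}/N$ by $\bar t$. This is the gain described by Lan et al. (2025), now shown to hold between the minimax times.

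**Comparison to stochastic optimization:** Up to constants, the optimal nonconvex time of Tyurin and Richtárik (2023) is a number of rounds multiplied by a single value of $\mathcal T$. Under such a formula, merging two groups gains at most a constant factor over the better group (Lemma A.1). Part 3 shows that no such formula describes RL.

**Reward-agnostic exploration:** Steps 1–5 never use $r$. By a union bound, one data set serves polynomially many reward functions fixed independently of it. Theorem 5.1 thus gives the rate of Li et al. (2024b) without requiring $\epsilon$ to be small in terms of $S$, $A$ or $H$.

## 6 Discussions

**Conclusions:** The global time of tabular FedRL is the sum of two costs. Exploration takes about $H$ sequential rounds, each with $SA/\epsilon$ episodes of a recent policy. Estimation takes $SAH/\epsilon^2$ episodes, all of which can run at once. Both costs are necessary for every choice of speeds.

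**Limitations and future work directions:** (i) The bounds match only up to logarithmic factors. (ii) Transitions may differ between layers, and the optimal horizon dependence for stationary MDPs is not determined here. (iii) Communication and server computation are not charged. (iv) Function approximation and heterogeneous environments are not covered.

## A Supplementary Results

**Lemma A.1.** *The collection time has the following properties.*

1. *$\mathcal T(jn)\le j\,\mathcal T(n)$ for every positive integer $j$.*
2. *$n\bar t\le\mathcal T(n)\le(n+N)\bar t$.*
3. *Under Algorithm 2, a round of $n$ episodes lasts at most $2\mathcal T(n)$.*
4. *For the union of two groups, $\mathcal T(n)\ge\frac12\min\{\mathcal T_1(n),\mathcal T_2(n)\}$.*

*Proof.* Parts 1 and 2 follow from $\lfloor jy\rfloor\ge j\lfloor y\rfloor$ and $y-1\le\lfloor y\rfloor\le y$.

For part 3, every agent with $t_i\le\mathcal T(n)$ fetches the new policy within time $\mathcal T(n)$. It then completes $\lfloor\mathcal T(n)/t_i\rfloor$ episodes within a further $\mathcal T(n)$.

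For part 4, one of the groups supplies at least $n/2$ episodes. Apply part 1 to that group. ∎

*Proof of Corollary 5.3.* Apply Theorem 5.1 with $\delta=1/50$, together with Theorem 5.2. Part 1 follows from Lemma A.1(2), since $NH\le SAH/\epsilon^2$. Part 2 follows from $\mathcal T(n)=t\lceil n/N\rceil$.

In part 3, the times for the separate groups follow from part 2. Their union has $\mathcal T(SAH)=1$ and $\mathcal T(SAH^3)\le H$. ∎

## B Theoretical Proofs

### B.1 Parameters and Probability Space

Set
$$\Gamma=(K+1)^{1+\lfloor\log_2(Kb)\rfloor},\qquad L=\Big\lceil32\log\frac{3MK\Gamma^2}{\delta}\Big\rceil,\qquad\beta=\frac\epsilon{48},\qquad\Lambda=\Big\lceil\frac4\beta\log\frac{2M}\delta\Big\rceil,$$
where $b$ is the least positive integer such that
$$\frac{350\,ML\log(1+Kb)}{Kb}\le\frac\epsilon{24}.\tag{3}$$
Then $L=O(\iota^2)$, $Kb=O(\iota^3M/\epsilon)$ and $b=O(\iota^3SA/\epsilon)$.

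For each $x$, draw in advance an infinite training list and an infinite validation list of independent samples from $P_x$. The non-counting episodes of Step 1 take their transitions alternately from the unread entries of these two lists. The counting episodes are generated from separate independent seeds. This gives the algorithm its correct law.

The *ideal run* executes Steps 1–4, but it reads the required list entries whether or not an episode has consumed them. Its quantities $n_k,w,Q_k,V_k,\pi_k$ are functions of the lists and the counting seeds only. It agrees with the real run unless the real run stops for lack of samples.

### B.2 Technical Lemmas

**Lemma B.1.** *Let $F_\theta$, with $|\theta|\le1$, be computed from $2n$ independent copies of a variable in $[0,1]$ with mean $\mu$ and variance $v$. Then $F_\theta\in[0,1]$. Moreover, for $0<\alpha\le1$,*
$$\mathbb E\exp\Big(\frac{\alpha n}2\big(|F_\theta-\mu-\theta v|-\alpha v\big)\Big)\le2.$$

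*Proof.* Let $f(y,y')=\frac12(y+y')+\frac\theta2(y-y')^2$. This number lies between $y$ and $y'$. For two independent samples we therefore have $f\in[0,1]$, $\mathbb Ef=\mu+\theta v$ and $\mathrm{Var}f\le\mathbb E(f-\mu)^2\le2v$.

Let $\bar f$ be the average of $f$ over $n$ disjoint pairs of samples. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\mathbb E\exp\big(\pm\tfrac{\alpha n}2(\bar f-\mathbb Ef)\big)\le\exp(n\alpha^2v/2).$$
As in Hoeffding (1963), $F_\theta$ is the average of $\bar f$ over all pairings. Hence $F_\theta\in[0,1]$, and Jensen's inequality gives the same bounds for $F_\theta$. Add the bounds for the two signs. ∎

**Lemma B.2.** *Let $X$ be a sum of finitely many adapted indicators, and let $m$ be the sum of their conditional means. For $z>0$, each of the events $X<m/2-z$ and $X>2m+z$ has probability at most $e^{-z}$.*

*Proof.* Successive conditioning gives $\mathbb E\exp(\lambda X-(e^\lambda-1)m)\le1$. Apply Markov's inequality with $\lambda=-1$ and with $\lambda=1$. ∎

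**Lemma B.3.** *Let $\pi$ be a Markov policy and $V(s)=\sum_a\pi(a|s)Q(s,a)$. Then*
$$\rho V=\sum_xd^\pi(x)\big(Q(x)-P_xV\big).$$
*If also $0\le P_xV\le Q(x)\le1$ for all $x$, then $\sum_xd^\pi(x)\mathrm{Var}_x(V)\le2\rho V$.*

*Proof.* The identity telescopes over the layers. For the inequality, note that
$$\mathrm{Var}_x(V)\le P_xV^2-Q(x)^2+2\big(Q(x)-P_xV\big).$$
Since $\sum_a\pi(a|s)Q(s,a)^2\ge V(s)^2$, telescoping gives $\sum_xd^\pi(x)(P_xV^2-Q(x)^2)\le0$. The remaining terms sum to $2\rho V$. ∎

### B.3 Key Lemmas

Let $u(x)=1/(1+n_K(x))$, and define the *residual uncertainty* by
$$U(s)=\max_{a}\big\{u(s,a)+(1-u(s,a))P_{s,a}U\big\}.\tag{4}$$
If each visit to $x$ raises a flag with probability $u(x)$, then $\rho U$ is the largest probability with which any policy raises a flag. The goal of this subsection is to prove $\rho U\le\epsilon/24$.

The first lemma explains why $H\log A$ rounds suffice.

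**Lemma B.4 (Multiplicative exploration).** *Suppose that $Q_k(x)\ge u(x)+(1-u(x))P_xV_k$ for all $k$ and $x$. Then*
$$\rho U\le\frac eK\sum_{k=1}^K\rho V_k.$$

*Proof.* Let $\bar Q=(\prod_kQ_k)^{1/K}$ and $\bar V=(\prod_kV_k)^{1/K}$, pointwise. The geometric mean is increasing and concave on $[0,\infty)^K$, so
$$\bar Q(x)\ge u(x)+(1-u(x))P_x\bar V.$$
Multiplying (2) over the rounds gives
$$1\ge\pi_{K+1}(a|s)=\frac1A\Big(\frac{\bar Q(s,a)}{\bar V(s)}\Big)^K.$$
Since $K\ge H\log A$, it follows that $\bar V(s)\ge e^{-1/H}\max_a\bar Q(s,a)$.

Backward induction with (4) now gives $\bar V\ge e^{-(H-h+1)/H}U$ on layer $h$. Take $h=1$ and bound the geometric mean by the arithmetic mean. ∎

Next, let $m_k(x)=b\sum_{j\le k}d^{\pi_j}(x)$.

**Lemma B.5 (Counts).** *With probability at least $1-\delta$, no list is too short during exploration, and the following hold for all $k$ and $x$.*

- *If $n_k(x)=0$, then $L+m_k(x)\le4L$.*
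- *If $n_k(x)>0$, then $L+m_k(x)\le8n_k(x)$ and $m_k(x)\ge\frac{31}{64}c_k(x)$.*

*Proof.* Let $c_k'(x)$ be the number of visits to $x$ in non-counting episodes. Apply Lemma B.2 to the real run with $z=L/32$. With probability at least $1-3MKe^{-L/32}\ge1-\delta$, at every pair and in every round that is reached,
$$\frac{m_k}2-\frac L{32}\le c_k\le2m_k+\frac L{32},\qquad c_k'\ge\frac{19m_k}2-\frac L{32}.$$
If $c_k<L$, the first inequality gives $L+m_k\le4L$. If $c_k\ge L$, it gives $L+m_k\le4c_k\le8n_k$.

When $c_k\ge L$, the other two inequalities give $m_k\ge\frac{31}{64}c_k$ and $c_k'\ge4c_k\ge4n_k$. Both lists then contain at least $2n_k$ entries, so the run does not stop. ∎

Let $w_k(x)$ be the value of $w(x)$ after round $k$. Since $\hat F,\check F\in[0,1]$, a weight doubles only when it is smaller than $n_k(x)$. Thus $(n_k(x))_k$ and $(w_k(x))_k$ are nondecreasing sequences whose nonzero values are powers of two not exceeding $Kb$.

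We call such a sequence a *schedule*. It is determined by the first round, if any, in which it reaches each power of two. There are therefore at most $\Gamma$ schedules.

**Lemma B.6 (Validation).** *In the ideal run, with probability at least $1-\delta$, whenever $n=n_k(x)>0$ we have*
$$P_xV_k-\frac Ln\le\check F_k(x)\le P_xV_k+\frac18\mathrm{Var}_x(V_k)+\frac Ln.\tag{5}$$

*Proof.* Fix a pair $x$ and a schedule $\omega$. Modify the ideal run by setting $w_k(x)=\omega_k$, and leave the rule at all other pairs unchanged. The modified run never reads the validation list of $x$. Its $V_k$ and $n_k(x)$ are therefore independent of that list.

By Lemma B.1 with $\theta=\alpha=1/16$, inequality (5) fails for these $V_k$ and $n_k(x)$ with probability at most $2e^{-L/32}$. A union bound over $x$, $k$ and $\omega$ gives failure probability at most $2MK\Gamma e^{-L/32}\le\delta$.

Finally, the ideal run equals the modified run in which $\omega$ is its realized weight schedule at $x$. ∎

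The training list of $x$ influences the run through real numbers, so this argument does not apply to it. We control the training errors in total instead.

**Lemma B.7 (Total overfitting).** *In the ideal run, let $I(x)$ be the least nonnegative number such that, whenever $n=n_k(x)>0$,*
$$P_xV_k+\frac18\mathrm{Var}_x(V_k)-\frac{I(x)}n\le\hat F_k(x)\le P_xV_k+\frac14\mathrm{Var}_x(V_k)+\frac{I(x)}n.\tag{6}$$
*With probability at least $1-\delta$, we have $\sum_xI(x)\le ML$.*

*Proof.* A *profile* assigns a count schedule and a weight schedule to every pair. There are at most $\Gamma^{2M}$ profiles.

Fix one, and compute $Q_k,V_k,\pi_k$ by Steps 3–4 with these prescribed values of $n_k$ and $w_k$. Define $I(x)$ for this computation by (6).

The update (2) at a state uses only values at that state. By backward induction, all of $Q_k,V_k,\pi_k$ on layer $h$, for all $k$, therefore depend only on the training lists in layers $h,\dots,H$.

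Condition on the training lists in layers after $h$. The variables $I(x)$ in layer $h$ are then independent. Lemma B.1 with $\theta=3/16$ and $\alpha=1/16$, summed over $k$, shows that each $e^{I(x)/32}$ has conditional mean at most $1+2K\le3K$. Integrating out the layers in the order $1,\dots,H$ gives
$$\mathbb E\exp\Big(\frac1{32}\sum_xI(x)\Big)\le(3K)^M.$$
The probability that some profile has $\sum_xI(x)>ML$ is thus at most $(3K\Gamma^2e^{-L/32})^M\le\delta$. The ideal run equals the computation for its realized profile. ∎

**Lemma B.8 (Coverage).** *With probability at least $1-3\delta$, the conclusions of Lemma B.5 hold and $\rho U\le\epsilon/24$.*

*Proof.* Work on the events of Lemmas B.5–B.7. The real and ideal runs then agree.

*Lower bound on $Q_k$.* Suppose that $n_k(x)>0$. The doubling rule, (1) and (5) give
$$Q_k(x)\ge\min\Big\{1,\ P_xV_k+\frac1{n_k(x)}\Big\}\ge u(x)+(1-u(x))P_xV_k\ge P_xV_k.\tag{7}$$
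Here we used $n_k\le n_K$ and $0\le V_k\le1$. The last two lower bounds also hold when $n_k(x)=0$, since then $Q_k(x)=1$.

*Upper bound on $Q_k$.* By (5) and (6), $\check F_k-\hat F_k\le(I+L)/n_k$. A weight therefore doubles only while it is below $I+L$, so $w_k\le2(I+L)$. For $n_k(x)>0$, equations (1) and (6) give
$$Q_k(x)-P_xV_k\le\frac14\mathrm{Var}_x(V_k)+\frac{4(I(x)+L)}{n_k(x)}.$$
By Lemma B.5, for all pairs, including those with $n_k(x)=0$,
$$Q_k(x)-P_xV_k\le\frac14\mathrm{Var}_x(V_k)+\frac{32(I(x)+L)}{L+m_k(x)}.\tag{8}$$

*Summation.* Multiply (8) by $d^{\pi_k}(x)$ and sum over $x$. By (7) and Lemma B.3, the left side becomes $\rho V_k$ and the variance term is at most $\rho V_k/2$. Since $b\,d^{\pi_k}=m_k-m_{k-1}$,
$$b\sum_{k=1}^K\rho V_k\le64\sum_x(I(x)+L)\sum_{k=1}^K\frac{m_k(x)-m_{k-1}(x)}{L+m_k(x)}\le128\,ML\log(1+Kb).$$
The last step uses Lemma B.7 and bounds the inner sum by $\int_0^{Kb}dz/(L+z)$.

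By (7), Lemma B.4 applies. Since $128e<350$, the claim follows from (3). ∎

### B.4 Proof of Theorem 5.1 (Upper Bound)

Condition on an outcome of the exploration rounds that satisfies Lemma B.8. Represent the transitions of Step 5 by new independent infinite lists.

**Enough samples:** Lemma B.2 shows that, with probability at least $1-\delta$, every pair with $n(x)>0$ receives at least
$$5\Lambda m_K(x)-\frac L{32}\ge\Big(\frac{155}{64}\Lambda-\frac1{32}\Big)c_K(x)\ge2\Lambda n(x)$$
samples. On this event, Step 6 agrees with the same computation performed on the infinite lists.

**Pessimism:** In that computation, $\underline V$ on layer $h+1$ is independent of the lists in layer $h$. Apply Lemma B.1 with $\theta=-\beta$ and $\alpha=\beta$. With probability at least $1-2Me^{-\beta\Lambda/4}\ge1-\delta$, every pair with $n(x)>0$ satisfies
$$P_x\underline V-2\beta\,\mathrm{Var}_x(\underline V)-\frac1{n(x)}\le F_{-\beta}(\underline V)-\frac1{2n(x)}\le P_x\underline V.\tag{9}$$
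Hence $\underline Q(x)\le r(x)+P_x\underline V$ for all $x$. By induction, $0\le\underline V\le V^{\hat\pi}\le V^\star\le1$, and clipping at $1$ has no effect.

**Error recursion:** Let $\Delta=V^\star-\underline V\in[0,1]$. Fix a deterministic policy $\pi^\star$ that is optimal at every state, and write $x=(s,\pi^\star(s))$. If $n(x)>0$, then (9) gives
$$\Delta(s)\le P_x\Delta+4\beta\,\mathrm{Var}_x(\Delta)+4\beta\,\mathrm{Var}_x(V^\star)+\frac1{n(x)}.$$
The function $\phi(y)=y+y^2$ is increasing and $3$-Lipschitz on $[0,1]$. It also satisfies $\phi(P_x\Delta)=P_x\phi(\Delta)-\mathrm{Var}_x(\Delta)$. Since $12\beta\le1$,
$$\phi(\Delta(s))\le P_x\phi(\Delta)+12\beta\,\mathrm{Var}_x(V^\star)+\frac3{n(x)}.\tag{10}$$

Define $\Sigma(s)=\mathrm{Var}_x(V^\star)+P_x\Sigma$. We show by backward induction that
$$\phi(\Delta)\le12U+12\beta\Sigma.$$
If $U(s)\ge1/6$, this holds at $s$ because $\phi\le2$. Otherwise (4) implies $n(x)>0$ and $P_xU<1/6$, so
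$$U(s)\ge P_xU+u(x)(1-P_xU)\ge P_xU+\frac1{4n(x)}.$$
Substituting the induction hypothesis into (10) completes the step.

Lemma B.3, applied to $\pi^\star$ and $Q^\star$, gives $\rho\Sigma\le2$. Therefore
$$J^\star-J(\hat\pi)\le\rho\Delta\le12\rho U+24\beta\le\epsilon.$$
The total failure probability is at most $5\delta$.

**Time:** The algorithm uses $20Kb+10\Lambda Kb=O(\iota^4M/\epsilon^2)$ episodes. Which reports are discarded depends only on the speeds, so discarding does not bias the accepted episodes. By Lemma A.1(3), the time is at most
$$2K\,\mathcal T(20b)+2\,\mathcal T(10\Lambda Kb).$$
Now apply Lemma A.1(1), using $K=O(\iota H)$ and $b=O(\iota^3SA/\epsilon)$. ∎

### B.5 Proof of Theorem 5.2 (Lower Bound)

We use two families of MDPs and draw the instance at random from each. It then suffices to bound the success probability with the internal randomness of the server and agents fixed. When episodes are ordered by completion time, the policy of each depends only on earlier reports.

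**Step 1: Estimation.** This step adapts the construction of Domingues et al. (2021). Put $S_0=S-2$, $H_0=\lfloor H/2\rfloor$ and $\alpha=16\epsilon\le1/4$.

Each layer has $S_0$ waiting states, a good state and a bad state. The good and bad states persist across layers. The good state pays $1/H$ in each layer after $H_0$, for a total of at least $1/2$. There are no other rewards.

An episode starts at a uniformly random waiting state $s$. One action keeps it waiting at $s$, except in layer $H_0$, where that action leads to the bad state. The other actions in layers $1,\dots,H_0$ form $B_0=H_0(A-1)\ge2$ *exits*. An exit leads to the good state with probability $1/2$, and otherwise to the bad state. For each $s$ independently, one uniformly chosen *hidden exit* has probability $1/2+\alpha$ instead.

Suppose that at most $n_0=S_0B_0/(32\alpha^2)$ episodes finish. Fix $s$ and the hidden exits of the other waiting states. Let $\mathbb P_0$ be the law of the reports when $s$ has no hidden exit, and $\mathbb P_j$ their law when its hidden exit is $j$. If $N_j$ counts the uses of that exit, the chain rule gives
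$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)=-\tfrac12\log(1-4\alpha^2)\,\mathbb E_0N_j\le4\alpha^2\,\mathbb E_0N_j,\qquad\sum_j\mathbb E_0N_j\le\frac{n_0}{S_0}.$$
By the inequalities of Pinsker and Jensen, the output policy takes the hidden exit from $s$ with average probability at most
$$\frac1{B_0}+\sqrt{\frac{2\alpha^2n_0}{S_0B_0}}\le\frac34.$$

Let $y\in[0,1]$ be the probability that the output policy misses the hidden exit of its initial state. Then $\mathbb Ey\ge1/4$, so $y>1/8$ with probability at least $1/7$. The suboptimality is at least $\alpha y/2=8\epsilon y$, so the algorithm fails with probability greater than $0.1$. With Lemma A.1(1), this yields
$$T^\star\ge\mathcal T(n_0)\ge c\,\mathcal T(SAH/\epsilon^2).\tag{11}$$

**Step 2: A chain of gates.** We use a combination lock, as in lower bounds on deployments (Zhang et al., 2022), and make each of its positions expensive to search.

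Let $d=\lfloor\log_2(S-1)\rfloor$. A *gate* is a known deterministic binary tree of depth $d$, and it occupies $d+1$ layers. Its leaves offer $B=2^dA\ge\max\{4,SA/2\}$ pairs. One uniformly chosen pair, the *key*, leads onward. The others lead to a dead state, which persists and pays nothing.

Place $R=\lfloor H/(2d+2)\rfloor$ gates in a row, with independent keys. After the last gate, every remaining layer pays $1/H$. An episode enters the first gate with probability $p=8\epsilon$, and otherwise starts in the dead state.

Then $J^\star\ge4\epsilon$. An $\epsilon$-optimal policy must therefore pass all gates with probability at least $3/4$, given entry.

An episode amounts to a string of guesses for the keys, fixed when it starts. Its report reveals whether it entered and, if so, the position of its first wrong guess. To avoid end effects, extend the keys to an infinite independent sequence, and extend each guess string arbitrarily.

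**Step 3: Progress in one time window.** Divide time into half-open windows of length $t_0=\mathcal T(SA/\epsilon)$. By the minimality of $t_0$, fewer than $SA/\epsilon$ episodes both start and end in one window. At most $N$ episodes are already running when a window begins.

For the analysis, we disclose keys in order and maintain the following invariant. Given the reports and the disclosed keys, the next key is uniform outside a set of fewer than $B/2$ excluded values, and all later keys are independent and uniform.

At the beginning of a window, disclose the next key. Then continue disclosing until the guess string of every running episode has an error among the disclosed keys. The expected number of disclosures is at most
$$1+\sum_{j\ge0}\min\{1,NB^{-j}\}\le\log_2N+4.$$
The reports of these running episodes now carry no further information about the keys.

Process the other episodes of the window in order of completion. An episode that does not enter, or that errs on a disclosed key, reveals nothing new. Any other episode tests the next key.

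- If its guess is wrong, exclude that value. Once at least $B/2$ values are excluded, disclose the key. This costs at most $2/B$ disclosures per wrong guess.
- Its guess is right with probability at most $2/B$. In that case, disclose keys up to and including its first error. This takes at most $3$ disclosures in expectation.

These rules preserve the invariant. Each episode enters with probability $p$, independently of the past. The expected number of disclosures caused by these episodes is therefore at most
$$\frac{SA}\epsilon\cdot p\cdot\frac8B\le128.$$

**Step 4: Conclusion.** Let $W=\lfloor R/(2\log_2N+266)\rfloor$. Suppose that $W\ge1$ and that the deadline is smaller than $Wt_0$. At the deadline, disclose one more key. The expected total number of disclosures is at most $W(\log_2N+133)\le R/2$.

By Markov's inequality, key $R$ is undisclosed with probability at least $1/2$. It is then uniform given everything the algorithm has seen, so the output policy has expected passing probability at most $1/B\le1/4$. In that case it is $\epsilon$-optimal with probability at most $1/3$. The overall success probability is at most $2/3$. Hence
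$$T^\star\ge W\,\mathcal T(SA/\epsilon),\tag{12}$$
and this is trivial when $W=0$.

Finally, $W+1\ge cH/(\log S\,\log(2N))$, and (11) implies $T^\star\ge c\,\mathcal T(SA/\epsilon)$. Combining these two facts with (11) and (12) proves the theorem. ∎
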